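# MEMORY LIMITS FOR LOCALIZING A LOW-RANK QUADRATIC CHANGE IN ONE PASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned quadratic contrast can locate a change of Frobenius size $\kappa$ to within order $\kappa^{-2}$ observations in any dimension $d$. In a stream, however, the observations that fix the location arrive before the contrast can be learned. We study the cost of remembering them, for one central change in $n\ge d/\kappa^2$ independent observations with bounded densities, large $d$, and $\kappa$ below a constant. Every one-pass algorithm with error $h\le cd/\kappa^2$ needs order $d^3/(\kappa^4h(h+d))$ bits. This holds even if the jump has rank two, the initial density is known, and the final density is revealed at the end. When $n$ is large enough to learn the contrast, the memory required for error of order $\kappa^{-2}$ is $d^2\min\{d,\kappa^{-2}\}$, up to powers of $\log n$, for every rank bound from two to full rank. For fixed rank and known initial moments, the lower bound is attained up to such factors for all errors from order $\kappa^{-2}$ to order $d/\kappa^2$. In that case two passes reach the smallest error with only $O(d\log n)$ bits.

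## 1 INTRODUCTION

Suppose two groups of sensors become weakly associated while every individual sensor keeps its distribution. An analyst with the full record can learn the new association from late observations, project each observation onto it, and find the break in the resulting scalar series. A monitoring device that reads each observation once cannot work in this order. By the time it knows where to project, the observations near the break have gone.

Anonymous (2026) analyzes the first situation, for low-rank changes in the degree-two coefficients of a bounded density. A pilot sample learns one quadratic contrast. Separate evaluation observations then give error of order $\kappa^{-2}$, and a two-point bound shows that this order is optimal. Dimension enters only through the pilot condition. The implementation stores order $nd^2$ numbers, although a contrast of fixed rank needs only order $d$. We ask how much of this storage can be removed at the same precision.

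The obstacle is the period just after the change. For order $d/\kappa^2$ observations, a change in an unknown direction is undetectable. To reach error $h$, an algorithm must therefore keep evidence about order $d/(h\kappa^2)$ recent blocks of length $h$. We show that a typical block costs order $d^2/(\kappa^2(h+d))$ bits, however it is encoded. The product is

$$\Psi(h)=\frac{d^3}{\kappa^4\,h\,(h+d)}. \tag{1}$$

For one central change in independent observations, with large $d$, small $\kappa$, and the sample sizes stated in Section 3, we prove three results:

- One pass requires order $\Psi(h)$ bits on a rank-two family, for every $h\le cd/\kappa^2$.
- At error of order $\kappa^{-2}$, this bound is attained up to logarithms for every rank. Low rank thus saves at most logarithmic factors in memory. For $\kappa\le d^{-1/2}$ the cost is cubic in $d$, although the feature matrix has only order $d^2$ entries.
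- For fixed rank and known initial moments, the whole curve is attained up to logarithms. A second pass then reduces the memory for optimal precision to $O(d\log n)$ bits.

### 1.1 Relation to projection methods and memory lower bounds

Learned projections are used for mean changes by Wang & Samworth (2018), for covariance changes by Wang et al. (2021), and for general moments by Luo et al. (2026). Like Anonymous (2026), these methods revisit the data, and their lower bounds do not involve storage. For Gaussian mean changes, Chen et al. (2024) construct online confidence intervals whose length is of the order of the detection delay. Our question concerns errors below that delay.

Shamir (2014) and Dagan & Shamir (2018) prove memory–sample tradeoffs for finding correlations. Dudeja & Hsu (2022) and Garg et al. (2026) treat other planted structures. For a task solved by one empirical second-moment matrix, such bounds cannot exceed order $d^2$ stored numbers. Bound (1) reaches $d^3$ and persists however long the stream is.

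Several ideas in the proof have precedents. Dividing memory among blocks by the chain rule is the standard argument for indexing problems. Hadar et al. (2019) bound the correlation information carried by each communicated bit. Transportation inequalities appear in converse proofs of Polyanskiy & Wu (2016) and Acharya et al. (2020). The preprint arXiv:2612.46744 uses a log-Sobolev inequality to obtain approximate data processing for a spiked covariance.

Our main step is a stability bound for the posterior of a bilinear direction. It remains valid after conditioning on all later blocks in the undetectable period, which lets us handle algorithms that use those blocks to decide what to forget.

## 2 LOCALIZING FROM A STORED STATE

### 2.1 Fix the model and the memory constraint

We use the representation of Anonymous (2026). Let $\mu$ be uniform probability measure on $[-1,1]^d$ and put $p=d+1$. The symmetric $p\times p$ matrix $H(x)$ has entries

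$$H_{00}=1,\quad H_{0j}=\sqrt{3/2}\,x_j,\quad H_{jj}=\tfrac{\sqrt5}{2}(3x_j^2-1),\quad H_{ij}=\tfrac{3}{\sqrt2}x_ix_j\quad(1\le i<j\le d).$$

Observations $X_1,\dots,X_n$ are independent. Relative to $\mu$, they have density $f_0$ up to time $\eta$ and density $f_1$ afterwards. Write $M_i=\mathbb E_{f_i}H(X)$ and $D=M_1-M_0$. For a fixed $L\ge3/2$ and $1\le r\le p$, the class $\mathcal P_r$ is defined by

$$f_0,f_1\le L,\qquad \operatorname{rank}(D)\le r,\qquad \|D\|_{\rm F}\ge\kappa,\qquad n/4\le\eta\le3n/4. \tag{2}$$

A *one-pass algorithm with $S$ bits* updates a state $s_t\in\{0,1\}^S$ by a measurable function of $(t,s_{t-1},X_t,\omega)$, where $\omega$ is independent randomness. Its estimate $\widehat\eta$ is a function of $(s_n,\omega)$. It may know $n,d,r,L,\kappa$, and computation within a step is unrestricted. A two-pass algorithm carries its state through a second reading of the same observations.

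For an integer $h\ge1$, an algorithm *has error $h$* on a class if $\mathbb P(|\widehat\eta-\eta|\le h)\ge3/4$ for every law in that class.

### 2.2 Hide a rank-two change

Let $q=\lfloor d/2\rfloor$ and $\tau=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Applying $\tau^{-1}$ to the first $2q$ coordinates of $x$ gives $z=(z',z'')\in\mathbb R^q\times\mathbb R^q$, which is standard Gaussian under $\mu$. For $w=(u,v)$, define

$$f_w(x)=1+\theta\sin\langle u,z'\rangle\sin\langle v,z''\rangle,\qquad\theta=6\kappa\le1/2. \tag{3}$$

This is a smooth version of the two-group example of Anonymous (2026), with unknown weights. We give $w$ the prior with density proportional to $e^{-q\|w\|^2}$ on

$$\mathcal B=\{(u,v):\|u\|\le1,\ \|v\|\le1\}.$$

By Lemma A.1, the change from $1$ to $f_w$ has rank two and size at least $\kappa$, with prior probability tending to one as $d$ grows.

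Take $m$ consecutive blocks of length $b$ ending at $T=\lfloor n/2\rfloor$. Let $Y_j\in\mathbb R^{b\times2q}$ contain the vectors $z_t$ of block $j$, and put $Y=(Y_1,\dots,Y_m)$. Under $P_j$, the parameter $w$ follows the prior and the density changes from $1$ to $f_w$ at

$$\eta_j=T-(m-j)b,\qquad0\le j\le m.$$

Thus $P_{j-1}$ and $P_j$ differ only in block $j$. Under the reference law $Q$, all blocks are independent and standard Gaussian.

### 2.3 Store evidence until the contrast is known

Our algorithms keep the pilot and evaluation split of Anonymous (2026). Odd observations raise an alarm and learn a contrast. Even observations fill a rolling buffer, which is frozen just after the alarm.

The buffer represents a short block by order $\kappa^{-2}$ raw observations. It represents a long block by a random sketch of its average feature matrix. Once the contrast is known, each stored block gives one scalar, and these scalars determine the location.

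## 3 FROM STORED BITS TO LOCALIZATION ERROR

### 3.1 Information about one block

**Proposition 3.1 (Value of a stored block).** *There are universal constants $\gamma,C>0$ with the following property. Suppose $\theta\le\gamma$ and $mb\theta^2\le\gamma q$. Let $s$ be a finitely valued measurable function of $Y$, and let $I_j=I_Q(s;Y_j\mid Y_{>j})$ be conditional mutual information in nats. For $1\le j\le m$, the laws of $(w,s)$ under $P_{j-1}$ and $P_j$ are within total variation distance*

$$\frac1{10}+4e^{-q}+C\sqrt{\frac{\theta^2(b+q)}{q^2}\,I_j}. \tag{4}$$

The two terms in $b+q$ correspond to the two buffer formats. Order $q$ bits can carry the information $\theta^2$ of one observation. Order $q^2$ bits can carry the information $b\theta^2$ of a whole block.

All the quantities $I_j$ are computed under the same law $Q$, so their sum is at most the entropy of $s$. Appendix B proves the proposition and the resulting theorem.

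### 3.2 The one-pass lower bound

**Theorem 3.2 (Memory lower bound).** *There are universal constants $c,d_0>0$ such that the following holds. Suppose*

$$d\ge d_0,\qquad0<\kappa\le c,\qquad n\ge d/\kappa^2,\qquad1\le h\le cd/\kappa^2.$$

*Every one-pass algorithm with error $h$ on the subclass of $\mathcal P_2$ with $f_0=1$ satisfies*

$$S\ge c\,\Psi(h).$$

*This remains true if only the state at time $\lfloor n/2\rfloor$ is restricted, and $f_1$ is revealed immediately after that state is formed.*

Under these conditions on $d,\kappa,n$, an error $h$ achievable with $S$ bits must therefore satisfy

$$h\gtrsim\frac1{\kappa^2}\min\left\{d,\ \frac{d^2}{S\kappa^2},\ \frac{d^{3/2}}{\sqrt S}\right\}. \tag{5}$$

For example, when $\kappa\le d^{-1/4}$, every algorithm with $O(d^2)$ bits loses a factor of order $\sqrt d$ against the offline rate.

### 3.3 Matching procedures and a second pass

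**Theorem 3.3 (Streaming localization).** *Let $d\ge2$, $0<\kappa\le1$, and $C\kappa^{-2}\le h\le d\kappa^{-2}$. In each case below, one pass achieves error $h$ on $\mathcal P_r$ using the pilot bits plus the buffer bits. Two passes achieve error $h$ using the pilot bits alone. The constant $C$ depends only on $L$ in case (a), and only on $L,r$ in cases (b) and (c).*

| Case | Sample size | Pilot bits | Buffer bits |
|---|---|---|---|
| (a) Any rank | $n\ge Crd\kappa^{-2}\log n$ | $Cd^2\log^2n$ | $C\Psi(h)\log^2n$ |
| (b) Fixed rank | $n\ge Cd\kappa^{-4}\log^3n$ | $Cd\kappa^{-2}\log n$ | $C\Psi(h)\log^3n$ |
| (c) Fixed rank, $M_0$ known | $n\ge Cd\kappa^{-2}\log^2n$ | $Cd\log n$ | $C\Psi(h)\log^3n$ |

Appendix C gives the procedures. For $r\ge2$, they match Theorem 3.2 up to logarithms in the following parts of the common range:

- Case (a) matches when $\Psi(h)\gtrsim d^2$.
- Case (b) matches when $h\le d/\kappa$, because then $\Psi(h)\ge d/(2\kappa^2)$.
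- Case (c) matches throughout, because $\Psi(h)\ge d/2$.

The identity $\Psi(a\kappa^{-2})=d^3/(a(a+d\kappa^2))$ places the optimal error within case (a), which gives the following consequence.

**Corollary 3.4 (Cost of dimension-free precision).** *There are constants $c,C,d_0>0$, depending only on $L$, such that the following holds. Suppose $d\ge d_0$, $0<\kappa\le c$, $2\le r\le d+1$, and $n\ge Crd\kappa^{-2}\log n$. The least one-pass memory $S^*$ giving error $\lceil C\kappa^{-2}\rceil$ on $\mathcal P_r$ satisfies*

$$c\,d^2\min\{d,\kappa^{-2}\}\le S^*\le C\,d^2\min\{d,\kappa^{-2}\}\log^2n.$$

## 4 DISCUSSION AND CONCLUSION

Low rank shortens the pilot and makes the learned contrast cheap to store. At optimal precision it does not shrink the evidence needed while the contrast is unknown, beyond logarithmic factors. The scalar reduction can therefore save much more memory when the data can be read again.

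The lower bound applies to any dependence class containing the independent laws built from (3). These laws are also centered and uniformly sub-Gaussian, with covariance jumps of operator norm at least $\kappa/3$. The bound thus covers sub-Gaussian covariance localization as well.

Our upper bounds treat one change under independence and use a known lower bound on the jump. We have not determined the logarithmic factors, the optimal two-pass memory, or the tradeoff for errors above order $d/\kappa^2$. A gap also remains when $\Psi(h)$ is much smaller than every applicable pilot cost. This can happen at coarse accuracy if the rank grows, or if the baseline is unknown and the jump is small.

## REFERENCES

J. Acharya, C. Canonne, Z. Sun, and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562, 2020.

N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58, 1999.

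Anonymous. Learning scalar quadratic contrasts for high-dimensional change point localization. Manuscript under review, 2026.

S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10, 2000.

Y. Chen, T. Wang, and R. Samworth. Inference in high-dimensional online changepoint detection. *Journal of the American Statistical Association*, 119, 2024.

Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526, 2022.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

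U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. *NeurIPS*, 2014.

*Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities.* Preprint, arXiv:2612.46744.

X. Luo, C. Xu, H. Xu, C. M. Madrid Padilla, and D. Wang. Optimal detection of general moment changes: simultaneous mean and covariance change detection and beyond. arXiv:2609.36594, 2026.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 62, 2016.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

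J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

D. Wang, Y. Yu, and A. Rinaldo. Optimal covariance change point localization in high dimensions. *Bernoulli*, 27, 2021.

T. Wang and R. Samworth. High dimensional change point estimation via sparse projection. *Journal of the Royal Statistical Society, Series B*, 80, 2018.

## A THE HIDDEN RANK-TWO FAMILY

In Appendices A and B, the constants $c,C$ are universal and may change between lines. Symmetrization, Sudakov–Fernique comparison, sphere nets, and Gaussian matrix norm bounds are used as in Vershynin (2018).

### A.1 Signal size and the undetectable period

**Lemma A.1 (Signal size).** *The function $f_w$ is a density with values in $[1/2,3/2]$. If $\|u\|,\|v\|\in[1/2,1]$, its jump from the uniform density has rank two and Frobenius norm at least $\theta/6$. The prior probability of this condition tends to one as $q\to\infty$.*

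*Proof.* Under $\mu$, the two sines are independent and centered. Hence $f_w$ is a density, and a feature can change its mean only if it involves both groups. The cross block of $D$ is

$$\frac{3\theta}{\sqrt2}\,a(u)a(v)^\top,\qquad a_i(u)=\mathbb E[\tau(z_i')\sin\langle u,z'\rangle].$$

Therefore $\|D\|_{\rm F}=3\theta\|a(u)\|\|a(v)\|$, and $D$ has rank two when this is positive.

For a standard normal $G$, let $\psi(t)=\mathbb E[\tau(G)\sin(tG)]$. Gaussian integration by parts gives $\psi'(t)=\pi^{-1/2}e^{-t^2/4}-t\psi(t)$, with $\psi(0)=0$. By independence of coordinates,

$$a_i(u)=\psi(u_i)e^{-(\|u\|^2-u_i^2)/2}=\pi^{-1/2}e^{-\|u\|^2/2}\int_0^{u_i}e^{t^2/4}\,dt.$$

Thus $\|a(u)\|\ge\pi^{-1/2}\|u\|e^{-\|u\|^2/2}$. On the stated range,

$$\|D\|_{\rm F}\ge\frac{3\theta e^{-1/4}}{4\pi}>\frac\theta6.$$

Before conditioning on $\mathcal B$, each squared norm has law $\chi_q^2/(2q)$ and tends to $1/2$ in probability. This proves the last assertion. □

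Let $Q_N$ be the law of $N$ independent standard Gaussian rows. Let $\overline P_N$ be the law of the $z$-coordinates of $N$ observations from $f_w$, averaged over the prior.

**Lemma A.2 (Undetectability).** *If $N\theta^2\le\gamma q$ and $\gamma\le1$, then $\operatorname{TV}(\overline P_N,Q_N)\le\sqrt\gamma$.*

*Proof.* Put

$$k(u,\tilde u)=\mathbb E[\sin\langle u,z'\rangle\sin\langle\tilde u,z'\rangle]=\tfrac12\big(e^{-\|u-\tilde u\|^2/2}-e^{-\|u+\tilde u\|^2/2}\big).$$

Since $e^{-x}$ is 1-Lipschitz for $x\ge0$, we have $|k(u,\tilde u)|\le|\langle u,\tilde u\rangle|$. For independent prior draws $w,\tilde w$, the inequality $|xy|\le(x^2+y^2)/2$ gives

$$1+\chi^2(\overline P_N\|Q_N)=\mathbb E\big(1+\theta^2k(u,\tilde u)k(v,\tilde v)\big)^N\le\Big(\mathbb Ee^{\gamma q\langle u,\tilde u\rangle^2/2}\Big)^2.$$

Fix $\|\tilde u\|\le1$. For unconditioned $u\sim N(0,I/(2q))$, the inner expectation is at most $(1-\gamma/2)^{-1/2}\le1+\gamma/2$.

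The event $\|u\|\le1$ has probability at least $1/2$, so conditioning on it at most doubles the excess over one. Hence $\chi^2\le(1+\gamma)^2-1\le3\gamma$. Finally use $\operatorname{TV}\le\sqrt{\chi^2}/2$. □

### A.2 Curvature of the posterior

For an array $y$ with rows $z_1,\dots,z_N$, define

$$\ell(\alpha,\beta)=\log(1+\theta\sin\alpha\sin\beta),\qquad\zeta_t(w)=(\langle u,z_t'\rangle,\langle v,z_t''\rangle),\qquad\Lambda_y(w)=\sum_t\ell(\zeta_t(w)).$$

The posterior $\pi_y$, computed as if every row followed $f_w$, has density proportional to $\exp(\Lambda_y(w)-q\|w\|^2)$ on $\mathcal B$. All derivatives of $\ell$ of orders one to three are bounded by $C\theta$.

**Lemma A.3 (Uniform curvature).** *There is a universal $\gamma\in(0,1/400]$ such that, if $\theta\le\gamma$ and $N\theta^2\le\gamma q$, then*

$$Q_N\Big\{\sup_{w\in\mathcal B}\|\nabla^2\Lambda_y(w)\|_{\rm op}>q\Big\}\le e^{-q}.$$

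*Proof.* Fix a unit vector $a=(a',a'')\in\mathbb R^{2q}$ and put $\xi_t=(\langle a',z_t'\rangle,\langle a'',z_t''\rangle)$. Then

$$a^\top\nabla^2\Lambda_y(w)a=\sum_tF_w(z_t),\qquad F_w(z_t)=\xi_t^\top\nabla^2\ell(\zeta_t(w))\xi_t.$$

The derivative bounds give

$$|F_w(z_t)|\le C\theta\|\xi_t\|^2,\qquad|F_w(z_t)-F_{\tilde w}(z_t)|\le C\theta\|\xi_t\|^2\|\zeta_t(w)-\zeta_t(\tilde w)\|. \tag{6}$$

Uniformly, $\nabla^2\ell=\theta\nabla^2(\sin\alpha\sin\beta)+O(\theta^2)$. The first term contributes zero to $\mathbb EF_w$, because the product of sines has mean zero for every $w$. Hence $|\mathbb EF_w|\le C\theta^2$.

Let $Z=\sup_w|\sum_t(F_w(z_t)-\mathbb EF_w)|$. Symmetrization bounds $\mathbb EZ$ by $C\,\mathbb E\sup_w|\Gamma_w|$, where $\Gamma_w=\sum_tg_tF_w(z_t)$ has independent standard normal multipliers. Given $y$, (6) bounds the increment variances of $\Gamma$ by those of

$$C\theta\sum_t\|\xi_t\|^2\big(g_t'\langle u,z_t'\rangle+g_t''\langle v,z_t''\rangle\big).$$

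Sudakov–Fernique comparison therefore gives

$$\mathbb E_g\sup_w\Gamma_w\le C\theta\Big(\sum_t\|\xi_t\|^4\|z_t\|^2\Big)^{1/2}.$$

By symmetry, $\mathbb E_g\sup_w|\Gamma_w|\le\mathbb E_g|\Gamma_0|+2\mathbb E_g\sup_w\Gamma_w$. Also $\mathbb E|\Gamma_0|\le C\theta\sqrt N$ and $\mathbb E\|\xi_t\|^4\|z_t\|^2\le Cq$. Thus $\mathbb EZ\le C\theta\sqrt{Nq}$.

Resampling row $t$ and using (6) bounds the $t$th Doob martingale increment of $Z$ by $C\theta(\|\xi_t\|^2+1)$. The variable $\|\xi_t\|^2$ is independent of earlier rows and is subexponential with a universal constant. The increment's conditional moment generating function is consequently at most $e^{C\theta^2\nu^2}$ at arguments $|\nu|\le c/\theta$. Chernoff's bound yields

$$\mathbb P\{Z>\mathbb EZ+C\theta(\sqrt{Nx}+x)\}\le e^{-x}.$$

Take $x=6q$ and a union bound over a $1/4$-net of the unit sphere, of size at most $9^{2q}$. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on this net. With probability at least $1-e^{-q}$,

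$$\sup_w\|\nabla^2\Lambda_y(w)\|_{\rm op}\le C(N\theta^2+\theta\sqrt{Nq}+\theta q)\le C(2\gamma+\sqrt\gamma)q.$$

A sufficiently small $\gamma$ completes the proof. □

We fix this value of $\gamma$ from now on.

## B TRANSPORT AND THE MEMORY LOWER BOUND

We use two published results. First, suppose $\pi$ has density proportional to $e^{-U}$ on a convex body, with $\nabla^2U\succeq qI$. The Poincaré and log-Sobolev inequalities (Bobkov & Ledoux, 2000) state that, for smooth $F$ and smooth positive $d\nu/d\pi$,

$$\operatorname{Var}_\pi F\le\frac1q\mathbb E_\pi\|\nabla F\|^2,\qquad\operatorname{KL}(\nu\|\pi)\le\frac1{2q}\mathbb E_\nu\Big\|\nabla\log\frac{d\nu}{d\pi}\Big\|^2. \tag{7}$$

Second, any law $\nu$ on Euclidean space can be coupled with a standard Gaussian at expected squared distance at most $2\operatorname{KL}(\nu\|N(0,I))$ (Talagrand, 1996). Optimal couplings can be selected measurably in a parameter (Villani, 2009, Corollary 5.22).

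### B.1 Stability under replacement of one block

Call an array $y$ *regular* if its first $b$ rows $y_0$ satisfy $\|y_0\|_{\rm op}^2\le9(b+q)$ and if $\sup_{w\in\mathcal B}\|\nabla^2\Lambda_y(w)\|_{\rm op}\le q$. The posterior of a regular array satisfies (7).

A standard Gaussian $b\times2q$ matrix has norm at most $\sqrt b+2\sqrt{2q}\le3\sqrt{b+q}$, except with probability $e^{-q}$. Under the conditions of Lemma A.3, a $Q_N$ array is therefore regular with probability at least $1-2e^{-q}$.

**Lemma B.1 (Posterior stability).** *If two regular arrays $y,\tilde y$ differ only in their first $b$ rows, then*

$$\operatorname{KL}(\pi_y\|\pi_{\tilde y})\le C\theta^2\,\frac{b+q}{q^2}\,\|y-\tilde y\|_{\rm F}^2.$$

*Proof.* Since $\ell(-\zeta)=\ell(\zeta)$, the posterior $\pi_y$ is invariant under $w\mapsto-w$. Odd functions thus have mean zero, and (7) bounds their second moments.

Write $\delta_t=z_t-\tilde z_t$ and $c_t=\partial_1\ell(\zeta_t(w))$. Define $\tilde\zeta_t$ and $\tilde c_t$ in the same way from $\tilde y$. Then

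$$\nabla_u(\Lambda_y-\Lambda_{\tilde y})=\sum_{t\le b}(c_t-\tilde c_t)z_t'+\sum_{t\le b}\tilde c_t\delta_t'. \tag{8}$$

By regularity of $y$, the squared norm of the first sum is at most

$$9(b+q)\sum_t(c_t-\tilde c_t)^2\le C\theta^2(b+q)\sum_t\big(\langle u,\delta_t'\rangle^2+\langle v,\delta_t''\rangle^2\big).$$

Apply (7) to these linear functions. The $\pi_y$-expectation is at most $C\theta^2(b+q)\|y-\tilde y\|_{\rm F}^2/q$.

Coordinate $i$ of the second sum in (8) is the odd function $R_i(w)=\sum_t\tilde c_t\delta_{ti}'$. Its gradient is

$$\nabla R_i=\Big(\sum_t\partial_{11}\ell(\tilde\zeta_t)\,\delta_{ti}'\tilde z_t',\ \sum_t\partial_{12}\ell(\tilde\zeta_t)\,\delta_{ti}'\tilde z_t''\Big).$$

Regularity of $\tilde y$ gives $\|\nabla R_i\|^2\le C\theta^2(b+q)\sum_t(\delta_{ti}')^2$. Applying (7) under $\pi_y$ and summing over $i$ gives the same bound as for the first sum.

The $v$-gradient is treated identically. Hence

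$$\mathbb E_{\pi_y}\|\nabla(\Lambda_y-\Lambda_{\tilde y})\|^2\le C\theta^2\frac{b+q}{q}\|y-\tilde y\|_{\rm F}^2.$$

The log-Sobolev inequality for $\pi_{\tilde y}$ supplies the second factor $1/q$. □

### B.2 Comparison of neighboring locations

*Proof of Proposition 3.1.* Put $N=(m-j+1)b$, so that $N\theta^2\le\gamma q$. Draw $Y\sim Q$ and compute $s$.

The mean relative entropy of the conditional law of $Y_j$ given $(s,Y_{>j})$, with respect to the standard Gaussian law, is $I_j$. Apply Talagrand's coupling to each conditional law. This gives a standard Gaussian block $\widetilde Y_j$ such that

$$\widetilde Y_j\text{ is independent of }(s,Y_{>j}),\qquad\mathbb E\|Y_j-\widetilde Y_j\|_{\rm F}^2\le2I_j. \tag{9}$$

Both $y=(Y_j,Y_{>j})$ and $\tilde y=(\widetilde Y_j,Y_{>j})$ have law $Q_N$. Given all these variables, draw $w^\circ\sim\pi_y$ and $\tilde w\sim\pi_{\tilde y}$. We make three comparisons.

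*The pair $(w^\circ,s)$ and $P_{j-1}$.* Consider the following kernel on arrays of $N$ rows. Draw $w$ from the array's posterior, prepend $j-1$ fresh Gaussian blocks, and compute $s$.

With input $Q_N$, the output has the law of $(w^\circ,s)$. With input $\overline P_N$, it has the law of $(w,s)$ under $P_{j-1}$. By Lemma A.2, these laws are within $\sqrt\gamma$.

*The pair $(\tilde w,s)$ and $P_j$.* Consider a second kernel. Draw $w$ from the array's posterior, discard the array's first block, prepend $j$ fresh Gaussian blocks, and compute $s$.

With input $Q_N$, the output has the law of $(\tilde w,s)$, by the independence in (9). With input $\overline P_N$, the parameter follows the prior and the retained blocks follow $f_w$ given $w$. The output then has the law of $(w,s)$ under $P_j$. These laws are also within $\sqrt\gamma$.

*The two coupled pairs.* Their distance is at most $\mathbb E\operatorname{TV}(\pi_y,\pi_{\tilde y})$. The event that either array is irregular contributes at most $4e^{-q}$. On its complement, use Pinsker's inequality and Lemma B.1. By Jensen's inequality and (9), this contribution is at most $C\theta\sqrt{(b+q)I_j}/q$.

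The triangle inequality and $2\sqrt\gamma\le1/10$ give (4). □

*Proof of Theorem 3.2.* Take

$$b=2h+1,\qquad m=\left\lfloor\frac{\gamma q}{\theta^2b}\right\rfloor.$$

For small enough $c$, we have $\theta\le\gamma$ and $m\ge1$, hence $m\ge\gamma q/(2\theta^2b)$. Also $mb\le n/72$, so every $\eta_j$ lies in $[n/4,3n/4]$.

Enlarge $\omega$ to include the observations before the first block and, when $d$ is odd, the unused coordinate of each observation. Under every $P_j$, it has the same law and is independent of $(w,Y)$. Given $\omega$, the state $s_T$ is a function of $Y$ with at most $2^S$ values. The chain rule gives

$$\sum_{j=1}^mI_j=I_Q(s_T;Y)\le S.$$

Choose $j$ with $\mathbb E_\omega I_j\le S/m$, and average (4) over $\omega$. The laws of $(\omega,w,s_T)$ under $P_{j-1}$ and $P_j$ are within

$$\frac1{10}+4e^{-q}+C\sqrt{\frac{\theta^4b(b+q)S}{\gamma q^3}}\le\frac1{10}+4e^{-q}+C'\sqrt{\frac S{\Psi(h)}}.$$

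If $S<c\Psi(h)$, this is at most $1/4$ for small $c$ and large $d_0$.

Given $w$, the observations after $T$ have the same law under both hypotheses and are independent of the past. The laws of $\widehat\eta$ are therefore within $1/4$, even if $f_w$ is revealed.

The events $|\widehat\eta-\eta_{j-1}|\le h$ and $|\widehat\eta-\eta_j|\le h$ are disjoint, so their probabilities under the respective hypotheses sum to at most $5/4$. By Lemma A.1 and the assumed error guarantee, each probability exceeds $5/8$ when $d_0$ is large. This is a contradiction. □

## C STREAMING PROCEDURES

Constants now have the dependence stated in Theorem 3.3. For a density $f\le L$, put $M=\mathbb E_fH$. Proposition A.1 of Anonymous (2026) gives

$$\mathbb E_f\langle H,A\rangle^2\le L\|A\|_{\rm F}^2,\qquad\|H-M\|_{\rm op}\le6d,\qquad\mathbb E_f(H-M)^2\preceq L(1+d/2)I. \tag{10}$$

The first bound extends to nonsymmetric $A$ by taking its symmetric part. Choosing $A=M$ shows that $\|M\|_{\rm F}\le\sqrt L$.

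For an average $\overline H$ of $b$ independent feature matrices, matrix Bernstein (Tropp, 2012) gives

$$\mathbb P\Big\{\|\overline H-\mathbb E\overline H\|_{\rm op}>C\big(\sqrt{dx/b}+dx/b\big)\Big\}\le2pe^{-x}. \tag{11}$$

Apart from counters, we store raw coordinates and running sums. Round every such coordinate and summand to a multiple of $n^{-10}$. All magnitudes are polynomial in $n$, so each number occupies a *word* of $O(\log n)$ bits. Unit vectors are stored before normalization.

Rounding changes each block statistic below by $O(n^{-8})$, while every tolerance is at least $c/n$. We include it in the stated error bounds.

### C.1 The buffer and scalar evaluation

A *pilot with delay $W$ and strength $\lambda$* uses only odd observations. It raises an alarm online at a time $T_a$. By the end of the stream it holds matrices $A,B$, with $\|A\|_{\rm F}=1$. With probability at least $0.9$, it must satisfy $\eta\le T_a\le\eta+W$ and

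$$\langle A,D\rangle\ge\max\{\lambda,\tfrac12\|DA^\top\|_{\rm F}\},\qquad\max\{|\langle A,M_0-B\rangle|,\|M_0-B\|_{\rm op}\}\le\lambda/8. \tag{12}$$

**Lemma C.1 (Buffered localization).** *Given such a pilot, suppose $C\lambda^{-2}\le h\le\min\{W,d\lambda^{-2}\}$ and $W\le n/8$. Error $h$ is achievable in one pass with*

$$C\,\frac Wh\cdot\frac{d^2}{\lambda^2(h+d)}$$

*additional words, or in two passes with $O(1)$ additional words.*

*Proof.* Divide time into cells of length $2g$, where $g=\lfloor h/2\rfloor$. Keep records of the latest $\lceil W/(2g)\rceil+2$ cells, and freeze them when the cell containing $T_a$ ends. Condition on a successful pilot. The buffer then includes the cell containing $\eta$, and the even observations retain their independent laws.

Let $C_1$ be a large constant. We use the cheaper of two formats.

*Raw format.* Store $\lceil C_1\lambda^{-2}\rceil\le g$ even observations per cell. Let $\overline H_i$ be their average feature matrix, and set $A'=A$. This takes $O(d/\lambda^2)$ words per cell.

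*Sketch format.* We use random signs as in Alon et al. (1999). Put $k=\lceil C_1d/(h\lambda^2)\rceil\ge C_1$, and let $R$ be a $k\times p$ matrix of independent signs. Store $R\overline H_i$, where $\overline H_i$ averages all $g$ even observations of the cell. Set $A'=R^\top RA/k$. This takes $O(d^2/(h\lambda^2))$ words per cell.

For a fixed matrix $N$, the quantity $\langle A',N\rangle$ averages $k$ independent sign quadratic forms of $NA^\top$. Direct expansion gives

$$\mathbb E\langle A',N\rangle=\langle A,N\rangle,\qquad\operatorname{Var}\langle A',N\rangle\le\frac2k\|NA^\top\|_{\rm F}^2,\qquad\mathbb E\|A'\|_{\rm F}^2=1+\frac dk.$$

Apply Chebyshev's inequality with $N=D$ and $N=M_0-B$, using (12), and apply Markov's inequality to $\|A'\|_{\rm F}^2$. For large $C_1$, with probability at least $0.95$,

$$\langle A',D\rangle\ge\tfrac34\lambda,\qquad|\langle A',M_0-B\rangle|\le\tfrac14\lambda,\qquad\|A'\|_{\rm F}^2\le50(1+d/k).$$

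Condition on such an $R$.

*Evaluation.* Either format determines $G_i=\langle A',\overline H_i-B\rangle$. These scalars are independent. Their means are at most $\lambda/4$ in cells before the change and at least $\lambda/2$ in cells after it. By (10), their variances are at most $\epsilon\lambda^2$, where $\epsilon$ can be made any small constant by increasing $C_1$ and then $C$.

Report the cell boundary that minimizes the partial sums of $G_i-3\lambda/8$. For independent centered variables $\xi_i$, the Hájek–Rényi inequality states that

$$\mathbb P\Big\{\max_l\frac1l\Big|\sum_{i\le l}\xi_i\Big|\ge x\Big\}\le\frac1{x^2}\sum_l\frac{\operatorname{Var}\xi_l}{l^2}.$$

Apply it with $x=\lambda/16$ to the cells on each side of the one containing $\eta$, ordered outward. For small $\epsilon$, both sets of noise averages stay below $\lambda/16$ with probability at least $0.95$.

The drift per cell is at least $\lambda/8$ in the outward direction. The minimizer is thus an endpoint of the cell containing $\eta$, and its error is at most $2g\le h$. The total failure probability is at most $0.2$.

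With two passes, learn $A,B$ in the first. In the second, compute the raw-format scalars as the cells arrive. Keep only the current sums, the minimum partial sum, and its position. The same bound applies, since it does not depend on the number of cells. □

### C.2 A pilot for any rank

*Proof of Theorem 3.3(a).* Let $b=\lceil C_1d/\kappa^2\rceil$ and $J=\lceil C_1\log n\rceil$. Divide the odd observations into epochs of $2J$ groups, each of size $b$. Store the group averages $\overline H_{e,i}$ of the first and current epochs. For $e\ge2$ and $i\le J$, form the usual split-sample estimates

$$U_{e,i}=\langle\overline H_{e,2i-1}-\overline H_{1,2i-1},\ \overline H_{e,2i}-\overline H_{1,2i}\rangle.$$

Raise the alarm at the end of the first epoch in which more than half exceed $\kappa^2/2$.

The first epoch precedes the change. If epoch $e$ lies in one segment, the two factors are independent with common mean $N\in\{0,D\}$. By (10), their covariance operators are at most $(2L/b)I$. Hence

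$$\mathbb EU_{e,i}=\|N\|_{\rm F}^2,\qquad\operatorname{Var}U_{e,i}\le\frac{4L\|N\|_{\rm F}^2}b+\frac{4L^2p^2}{b^2}.$$

For large $C_1$, each estimate is within $\frac14\max\{\kappa^2,\|N\|_{\rm F}^2\}$ of its mean with probability at least $0.9$. The $J$ estimates are independent. Hoeffding's inequality and a union bound make the decisions in all such epochs correct with probability at least $0.99$. The delay is then at most $W=8Jb$.

Let $B$ and $B_1$ be the pilot averages over the first and last quarters of the stream. By (11), each has operator norm error at most $\kappa/(32\sqrt r)$, with joint probability at least $0.99$.

As in Anonymous (2026), let $A$ be the normalized best rank-$r$ approximation of $B_1-B$. It maximizes $\langle\cdot,B_1-B\rangle$ among Frobenius-unit matrices of rank at most $r$. All such matrices have nuclear norm at most $\sqrt r$, so comparison with $D/\|D\|_{\rm F}$ gives

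$$\langle A,D\rangle\ge\|D\|_{\rm F}-\kappa/8,\qquad|\langle A,M_0-B\rangle|\le\kappa/32.$$

Since $\|DA^\top\|_{\rm F}\le\|D\|_{\rm F}$, condition (12) holds with $\lambda=\kappa/2$. The pilot uses $O(d^2\log n)$ words, and $W=O(d\kappa^{-2}\log n)$. Lemma C.1 completes the proof. □

### C.3 A small pilot for fixed rank

*Proof of Theorem 3.3(b) and (c).* Set

$$\sigma=\frac{\kappa}{2\sqrt r},\qquad\sigma_0=\frac\sigma{64},\qquad b=\lceil C_1d\kappa^{-2}\log n\rceil,\qquad J=\lceil\log_2(100\sqrt p)\rceil+1.$$

Divide the odd observations into epochs of $J$ groups, each of size $b$. By (11), with probability at least $0.99$, every group average is within $\sigma_0/64$ of its mean in operator norm. Call this event $\mathcal E$.

*Search in one epoch.* We use the noisy power method (Hardt & Price, 2014), with a level $\rho\in\{\sigma_0,\sigma\}$ and a symmetric matrix $B$ fixed by the past. Start from a fresh uniform unit vector $v$. Over each group, accumulate $y=(\overline H-B)v$.

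If $\|y\|\ge\rho/4$, the search *triggers*: it returns $A=yv^\top/\|y\|$ and stops for this epoch. Otherwise replace $v$ by $y/\|y\|$, leaving it unchanged if $y=0$. Apart from $B$, this uses $O(d)$ words.

Suppose the epoch lies in segment $i$ and $\|M_i-B\|_{\rm op}\ge\rho$. We claim that it triggers with probability at least $0.98$, given the past. Let $a$ be a unit eigenvector of $M_i-B$ with eigenvalue of largest magnitude. Initially $|\langle a,v\rangle|\ge1/(100\sqrt p)$ with probability at least $0.99$, because a spherical coordinate has density at most $\sqrt{p/(2\pi)}$.

At each step, $a^\top(\overline H-M_i)v$ has conditional mean zero and variance at most $L/b$. Chebyshev's inequality and $J\le C\log n$ bound all these errors by $\rho/(200\sqrt p)$, with probability at least $0.99$. On these two events, every step that does not trigger satisfies

$$|\langle a,v_{\rm new}\rangle|\ge\frac{\rho|\langle a,v\rangle|-\rho/(200\sqrt p)}{\rho/4}\ge2|\langle a,v\rangle|.$$

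Doubling $J$ times would give an inner product above one, which proves the claim.

*The baseline.* In case (c), take $B=M_0$. In case (b), we use a greedy approximation in the manner of Frieze & Kannan (1999). Start with $B=0$ and run searches at level $\sigma_0$. At each trigger, add $(\sigma_0/12)(A+A^\top)$ to $B$, storing the two vectors that define $A$. Stop after $\lceil\log n\rceil$ consecutive epochs without a trigger.

On $\mathcal E$, each trigger before the change has $\langle A,M_0-B\rangle\ge\sigma_0/6$. The update therefore reduces $\|M_0-B\|_{\rm F}^2$ by at least $\sigma_0^2/36$. Since $\|M_0\|_{\rm F}^2\le L$, there are at most $K=36L/\sigma_0^2$ updates. Abort if this number is exceeded.

This phase takes $O(d\kappa^{-4}\log^3n)$ observations, so it ends within the first quarter. It stores $O(d\kappa^{-2})$ words. By the claim, the probability of stopping with $\|M_0-B\|_{\rm op}\ge\sigma_0$ is at most $(K+1)(0.02)^{\log n}\le0.01$.

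*The alarm.* Now fix $B$ and run searches at level $\sigma$. The first trigger is the alarm. On $\mathcal E$ and the event $\|M_0-B\|_{\rm op}<\sigma_0$, each step has

$$y=\alpha Dv+e,\qquad\|e\|\le\sigma/16,$$

where $\alpha\in[0,1]$ is the fraction of the group after the change. There is no trigger when $\alpha=0$. At a trigger, $\|e\|\le\|y\|/4$, so

$$\alpha\langle A,D\rangle\ge\tfrac34\|y\|,\qquad\alpha\|DA^\top\|_{\rm F}=\alpha\|Dv\|\le\tfrac54\|y\|.$$

As $A$ has rank one, these bounds and $\sigma_0\le\sigma/48$ give (12) with $\lambda=\sigma/6$.

Finally, $\|M_1-B\|_{\rm op}\ge\kappa/\sqrt r-\sigma_0\ge\sigma$. By the claim, the alarm occurs by the end of the first epoch entirely after the change, except with probability $0.02$. The pilot thus has delay $W=4Jb=O(d\kappa^{-2}\log^2n)$ and total failure probability below $0.1$. Lemma C.1 gives cases (b) and (c). □
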